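# The Convergence Radius of Gauss-Newton for Planar Pose Graph Optimization Is PSPACE-Hard to Approximate, Even with Perfect Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carlone estimated the convergence radius of the full-step Gauss-Newton method for planar pose graph optimization with spherical covariances and unwrapped angles. He found the estimate conservative and asked for tighter bounds. We show how far such bounds can go. For noiseless instances we first give a larger, efficiently computable estimate $\gamma_*$. We then prove that, for every fixed $\kappa\in(0,1/2)$, it is PSPACE-hard to distinguish instances on which the method converges from every initial guess from instances whose convergence radius is at most $\min\{\gamma_*^{1-\kappa},n^{-c}\}$. Here $n$ is the number of poses and $c>0$ depends on $\kappa$. The hard instances have perfect measurements, unit weights and exactly one stationary point. Hence, unless P = PSPACE, every valid polynomial-time estimate assigns a tiny radius to infinitely many instances whose radius is infinite. The construction also gives globally convergent instances that need $2^{n^c}$ iterations from an initial guess within $n^{-c}$ of the solution.**

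## I. Introduction

Pose graph optimization recovers the poses of a robot from relative measurements. It is usually solved by Gauss-Newton iterations, so one would like to know how accurate the initial guess must be. Carlone [3] bounded the convergence radius from below in terms of the measurement weights, the inter-nodal distances and the connectivity of the graph. In his experiments the method converged from distance $10^4$ on an instance to which the bound does not even apply. We ask whether a better analysis could close this gap on all instances.

**Related work.** The estimate in [3] specializes a general theorem of Ferreira *et al.* [6]. Much of the later theory concerns the cost function. Wang *et al.* [11] and Kong *et al.* [7] study the minima of small instances, and Rosen *et al.* [10] certify optimality by semidefinite relaxation. Ding *et al.* [5] give noise conditions under which a region around the optimum contains a single local minimum. Undamped Gauss-Newton can cycle on general nonlinear systems; see the example in [12].

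Questions about regions of attraction are NP-hard for polynomial vector fields [1] and unsolvable for more general systems [2], [13]. Hardness results are also known for gradient methods [4], [14]. Those reductions have considerable freedom in choosing the dynamics or the objective, whereas here only a graph and its true poses can be chosen. We know of no earlier hardness result for the convergence radius in this model. We borrow two general ideas: symmetric networks can simulate space-bounded machines [9], and a reduction to global stability must force illegal states to decay [2].

**Contribution.** For noiseless instances of the model of [3], Theorem 2 enlarges Carlone's estimate and removes its hypothesis. Theorem 3, the main result, shows that the new estimate is nearly optimal in a computational sense. It is PSPACE-hard to decide whether the radius is close to the estimate or infinite, even when the cost has a single stationary point.

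The reduction builds a pose graph on which Gauss-Newton runs a computation. The difficulty is that an infinite radius is a statement about *all* initial guesses, most of which encode no computation. We arrange that the computation runs only while one orientation stays near a special wrong value. Any illegal step releases that orientation, and the iterates then converge.

**Remark.** The results concern full Gauss-Newton steps on the problem with positions eliminated, as analyzed in [3]. They are worst-case results, and we have not tried to keep the polynomials in the reduction small.

**Notation and Preliminaries.** We identify the plane with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. The norm $\|\cdot\|$ is Euclidean or spectral. Scalar functions act on vectors entrywise, and a prime denotes the next iterate. We set $z_j=e^{\mathrm i\theta_j}$ and
$$h(t)=\mathrm i te^{\mathrm it}-e^{\mathrm it}+1=-\int_0^t se^{\mathrm is}\,ds .$$
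Thus $|h(t)|\le\min\{t^2/2,\,2|t|\}$, and $|h(t)|\ge t^2/4$ for $|t|\le1$.

## II. Problem Formulation

Consider a connected directed graph on nodes $0,\dots,n$, with reduced incidence matrix $A$. The pose of node $0$, the anchor, is fixed. The cost is
$$f(p,\theta)=\sum_{(i,j)}w_\Delta^2\,|p_j-p_i-z_i\bar\Delta_{ij}|^2+w_\delta^2\,(\theta_j-\theta_i-\bar\delta_{ij})^2 ,$$
with $\theta\in\mathbb R^n$. Gauss-Newton is applied to $\bar f(\theta)=\min_pf(p,\theta)$.

An instance is *noiseless* if $f$ vanishes at some $(p^*,\theta^*)$. After shifting the angles and rescaling the lengths, we may assume $\theta^*=0$, $w_\Delta=w_\delta=1$, $\bar\delta_{ij}=0$ and $\bar\Delta_{ij}=p_j^*-p_i^*$. For $v\in\mathbb C^n$, with $v_0=0$, let $Bv$ be the orthogonal projection of $(v_i\bar\Delta_{ij})_{(i,j)}$ onto the cycle space. Then
$$\bar f(\theta)=\|B(z-\mathbf 1)\|^2+\|A^\top\theta\|^2 .$$
The Gauss-Newton step is
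$$\theta'=\arg\min_{\theta'}\ \|B\zeta\|^2+\|A^\top\theta'\|^2, \tag{1}$$
where
$$\zeta_j=z_j-1+\mathrm iz_j(\theta_j'-\theta_j)=\mathrm iz_j\theta_j'-h(\theta_j).$$
Equivalently, one replaces $z_i$ by $1+\zeta_i$ in $f$ and minimizes over $p$ and $\theta'$. The step is always well defined, and its fixed points are the stationary points of $\bar f$.

The *convergence radius* $\rho\in[0,\infty]$ is the largest number such that the iterates tend to $0$ whenever $\|\theta^0\|<\rho$. Define
$$d^2=\max_{i\ge1}\sum_{j:(i,j)}|\bar\Delta_{ij}|^2,\qquad \beta_1=d\,\|(A^\top)^\dagger\|,\qquad \beta_0=\max_{v\ne0}\frac{\|Bv\|}{\|A^\top v\|}.$$
The parameter $\beta_1$ is that of [3]. Since $\|B\|\le d$, we have $\beta_0\le\beta_1$. Both can be approximated efficiently by eigenvalue computations.

## III. Convergence Analysis

We first recall the noiseless case of the known estimate.

*Theorem 1 ([3], Theorem 3):* If the instance is noiseless and $\beta_1<1$, then $\rho\ge 2(1-\beta_1)/(3\beta_1)$. □

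*Theorem 2:* Every noiseless instance satisfies
$$\rho\ \ge\ \gamma_*\doteq\sqrt{\frac{8}{\beta_0\beta_1}}\ \ge\ \frac{2\sqrt2}{\beta_1}.$$

*Proof.* Put $x=B(\mathrm iz\theta')$, with an entrywise product. Differentiating (1) in the direction $\theta'$ gives
$$\|A^\top\theta'\|^2=\operatorname{Re}\langle x,Bh(\theta)-x\rangle\le\tfrac14\|Bh(\theta)\|^2 .$$
Let $\mathcal E(\theta)=\|(A^\top)^\dagger\|\,\|A^\top\theta\|$, so that $\mathcal E(\theta)\ge\|\theta\|$. The bound $\|h(\theta)\|\le\|\theta\|^2/2$ gives $\mathcal E(\theta')\le\beta_1\|\theta\|^2/4$. The bound $|h(\theta_i)-h(\theta_j)|\le\|\theta\|_\infty|\theta_i-\theta_j|$ gives $\mathcal E(\theta')\le\beta_0\mathcal E(\theta)^2/2$. If $\|\theta^0\|<\gamma_*$, the first inequality yields $\mathcal E(\theta^1)<2/\beta_0$, and the second then yields convergence. □

For the rest of the section, fix a language $\mathcal L$ in PSPACE and an input word $\mathsf w$. The lower bound is organized as follows:

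- Lemma 1 provides a convenient description of pose graphs;
- Lemma 2 encodes the computation on $\mathsf w$ in a cosine recursion;
- Lemma 3 studies a scalar recursion that acts as a latch;
- Lemma 4 combines the two in one network and controls all of its orbits;
- Lemma 5 makes the computation start from a small initial error;
- Theorem 3 collects the consequences.

### A. Networks

A *network* consists of *bodies*, one of which is the anchor, joined by *links*. A link $e=\{i,j\}$ has a weight $c_e\ge0$ and a hinge $\xi_e\in\mathbb C$. Parallel links are allowed. The *step map* $\Phi:\theta\mapsto\theta'$ minimizes
$$Q=\sum_{e=\{i,j\}}c_e\Big[(\theta_i'-\theta_j')^2+|q_i-q_j+\xi_e(\zeta_i-\zeta_j)|^2\Big] \tag{2}$$
over $\theta'$ and the complex variables $q_i$. All variables of the anchor are zero.

*Lemma 1:*

(a) Suppose that all weights are multiples of some $\omega>0$, and assign arbitrary true positions to the bodies. Replace each link $e=\{i,j\}$ by $2c_e/\omega$ *passive* nodes $u$, placed at $\xi_e$, with noiseless edges $(i,u)$ and $(j,u)$. On the resulting simple pose graph, Gauss-Newton updates the angles of the bodies by $\Phi$ and sets $\theta_u'=(\theta_i'+\theta_j')/2$.

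(b) Suppose that the numbers of bodies and links, the weights and the moduli of the hinges are at most $K$. Suppose also that the links of weight at least $1/K$ contain a spanning tree. Then the normal matrix of (2) and its inverse have norm at most $\mathrm{poly}(K)$, uniformly in $\theta$. Changing the weights and hinges by at most $\lambda$, where $\lambda\le1/\mathrm{poly}(K)$, changes $\Phi(\theta)$ by at most $\mathrm{poly}(K)\lambda\|\theta\|$.

*Proof.* (a) Substitute $q_i=p_i-(1+\zeta_i)p_i^*$. The linearized position residual of $(i,u)$ becomes $p_u-q_i-(1+\zeta_i)\xi_e$. Passive nodes have no outgoing edges. Minimizing over $p_u$ and $\theta_u'$ therefore leaves half of the bracket in (2), and the total is $Q/\omega$.

(b) In the homogeneous part of $Q$, the orientation terms along the tree control $\theta'$. The position terms then control $q$. This bounds the inverse. The right-hand side of the normal equations is linear in $h(\theta)$, and $\|h(\theta)\|\le2\|\theta\|$. All coefficients are $\mathrm{poly}(K)$-Lipschitz in the weights and hinges, which gives the last claim. □

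### B. Logic and latches

Given an $N\times N$ matrix $\Gamma$ and a set $S\subseteq\{1,\dots,N\}$, let
$$\Psi(s)=\cos\big(\tfrac\pi4\Gamma s\big).$$
A *$\delta$-run* is an infinite sequence $s^k\in[-1,1]^N$ such that $\|s^{k+1}-\Psi(s^k)\|_\infty\le\delta$ and $s_j^k\ge1-\delta$ for all $k$ and all $j\in S$.

*Lemma 2:* In time $\mathrm{poly}(|\mathsf w|)$ one can construct a symmetric integer matrix $\Gamma$ with polynomially bounded entries, a set $S$, a vector $s^\circ\in\{\pm1\}^N$ and an inverse-polynomial $\delta>0$ with the following properties.

(a) The matrix $\Lambda=\Gamma^{-1}$ has negative off-diagonal entries, $\|\Lambda\|_\infty\le1$, and its row sums are at least $1/\mathrm{poly}(|\mathsf w|)$.

(b) The vector $\Psi^k(s^\circ)$ lies in $\{\pm1\}^N$ and equals $1$ on $S$ for all $k\le2^{|\mathsf w|}$. If $\mathsf w\in\mathcal L$, this holds for all $k$.

(c) No $\delta$-run is constant. If $\mathsf w\notin\mathcal L$, no $\delta$-run exists.

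*Proof.* See Appendix I. □

Let $\alpha\approx4.4934$ be the first positive root of $\tan\alpha=\alpha$. Put $\ell^2=-1/\cos\alpha\approx4.6033$ and
$$T(x)=\frac{\ell^2}{1+\ell^2}(x-\sin x).$$
This is the Gauss-Newton map of the cost $x^2+\ell^2|e^{\mathrm ix}-1|^2$, a scalar cost of the type studied in [11]. The map $T$ is odd and nondecreasing. The function $\sin x/x$ attains its minimum on $(0,\infty)$ only at $\alpha$, with value $\cos\alpha$. Hence
$$x-T(x)=\frac{x+\ell^2\sin x}{1+\ell^2}$$
is nonnegative on $[0,\infty)$. Its only zeros there are a simple one at $0$ and a double one at $\alpha$.

*Lemma 3:* There is an absolute constant $c_0>0$ such that the following holds for $0<\lambda\le1/10$ and $x_{k+1}=T(x_k)+v_k$.

(a) If eventually $v_k\le c_0\lambda^2$, then either eventually $x_k\le\lambda$, or eventually $|x_k-\alpha|\le\lambda$. In the latter case $\limsup v_k\ge0$, and eventually $v_k\ge-2\lambda$.

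(b) If eventually $|v_k|\le c_0\lambda^2$, there is $\sigma\in\{-1,0,1\}$ such that eventually $|x_k-\sigma\alpha|\le\lambda$.

(c) If $x_k\in[\alpha,\alpha+\lambda]$ and $0\le v_k\le c_0\lambda^2$, then $x_{k+1}\in[\alpha,\alpha+\lambda]$.

*Proof.* Choose $c_0$ so that $x-T(x)\ge2c_0\lambda^2$ whenever $x\ge\lambda$ and $|x-\alpha|\ge\lambda$. Suppose $v_k\le c_0\lambda^2$. By monotonicity, the half-lines bounded above by $\lambda$, $\alpha-\lambda$ and $\alpha+\lambda$ are invariant. On $[\lambda,\alpha-\lambda]\cup[\alpha+\lambda,\infty)$, each step decreases $x_k$ by at least $c_0\lambda^2$. This proves the dichotomy in (a). The rest of (a) follows from $v_k\ge x_{k+1}-x_k$, which holds when $x_k\ge0$.

For (b), apply (a) to $x_k$ and to $-x_k$. For (c), use monotonicity and $T(\alpha)=\alpha$. □

### C. The main network

From now on, $O(\cdot)$ hides a polynomial in $|\mathsf w|$ that does not depend on a small parameter $\tau$. We take $1/\tau$ to be a sufficiently large polynomial in $|\mathsf w|$. Besides the anchor, the network $\mathcal N$ has the following bodies:

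- *logic bodies* $j\in J=\{1,\dots,N+1\}$, the last of which provides a constant reference;
- two *probes*, labeled $+$ and $-$;
- three *latches*: the fuse $a$, the relay $r$ and the supply $b$. These letters also denote their angles.

Extend $\Gamma$ and $\Lambda$ to $J$ by a diagonal block equal to $1$, and set $\mu=\Lambda\mathbf1$. Let $\bar\varphi>0$ solve $\bar\varphi=\frac\pi4\cos\bar\varphi$. Define
$$y=\Lambda\mathbf 1_S-\frac{\pi|S|}{4\bar\varphi}\,\mathbf e_{N+1},\qquad y_b=-\frac12\sum_{j\in J}y_j,\qquad y_j^\pm=\max\{\pm y_j,0\},$$
$$X=\tau^{-4},\qquad \xi_j=-\frac{\pi}{4\sin(\alpha/2)\,\mu_jX},$$
$$(\nu_a,\nu_r,\nu_b)=(\tau^3,\tau^{76},\tau^{52}),\qquad \ell_x=\frac{\ell}{\sqrt{1-\nu_x/2}}\quad(x=a,r,b).$$
The links are as follows.

| Ends | Weight | Hinge |
|---|---|---|
| $j,j'\in J$, $j\ne j'$ | $-\Lambda_{jj'}$ | $X$ |
| $j\in J$, anchor | $\mu_j/2$ | $X+\xi_j$ |
| $j\in J$, $b$ | $\mu_j/2$ | $X-\xi_j$ |
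| probe $\pm$, $j\in J\cup\{b\}$ | $\tau^5y_j^\pm$ | $X$ |
| probe $\pm$, anchor | $1-\tau^5\sum_{j\in J\cup\{b\}}y_j^\pm$ | $X$ |
| $a$, probe $\pm$ | $\tau^{12}(1-\nu_a/2)/2$ | $\pm\ell_a$ |
| $x\in\{r,b\}$, anchor (two links each) | $\tau^{-61}(1-\nu_x/2)/2$ | $\pm\ell_x$ |
| $a,r$ | $\tau^{15}$ | $0$ |
| $r,b$ | $\tau^{-9}$ | $0$ |

Put $\varphi_j=\theta_j-b/2$ for $j\in J$. The design works as follows. While $b\approx\alpha$, the vector $\cos\varphi$ evolves by $\Psi$. The probes report violations on $S$ to the fuse. A violation makes the fuse fall from $\alpha$ to $0$, and the relay and the supply follow.

Let $\|\theta\|_*$ be the maximum norm after the two probe angles are multiplied by $\tau^{-5}$. A *pseudo-orbit* is a sequence $\theta^k$, together with numbers $\eta_k$, such that
$$\|\theta^{k+1}-\Phi(\theta^k)\|_*\le\eta_k,\qquad \eta_{k+1}\le\tfrac12\eta_k+\tau^{80}\|\theta^{k+1}\|_* . \tag{3}$$

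*Lemma 4:*

(a) For every pseudo-orbit of $\mathcal N$, either $\theta^k\to0$ and $\eta_k\to0$, or a tail of $(\cos\varphi_1^k,\dots,\cos\varphi_N^k)$ is a $\delta$-run.

(b) There is an explicit point $\theta^\circ$, with $\|\theta^\circ\|_*\le6$, that has the following property. If $\|\theta^0-\theta^\circ\|_*\le\tau^{26}$ and $\eta_0\le\tau^{79}$, then $b^k\ge\alpha$ for all $k\le2^{|\mathsf w|}$. If $\mathsf w\in\mathcal L$, this holds for all $k$.

*Proof.* See Appendix II. □

*Lemma 5:* Given an integer $1/\varepsilon\ge2$, one can construct in time $\mathrm{poly}(|\mathsf w|,1/\varepsilon)$ a noiseless instance with a simple graph and unit weights. Its measurements are rational, with polynomially bounded numerators and denominators. It arises, as in Lemma 1(a), from a network whose bodies are those of $\mathcal N$ and one more body with angle $t$. It has the following properties.

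(a) Along every Gauss-Newton sequence, the angles $\theta^k$ of the bodies of $\mathcal N$ form a pseudo-orbit with $\eta_k\ge|t^k|$.

(b) Consider the initial guess with $t=\varepsilon/2$ and all other angles zero. For all initial guesses in a neighborhood of it, $\|\theta^1-\theta^\circ\|_*\le\tau^{26}$ and $\eta_1\le\tau^{79}$.

(c) We have $\beta_0\le K$ and $\beta_1\le K\varepsilon^{-2}$, where $K=\mathrm{poly}(|\mathsf w|)$ does not depend on $\varepsilon$.

*Proof.* See Appendix III. □

### D. The lower bound

*Theorem 3:* Fix $\kappa\in(0,1/2)$ and a language $\mathcal L$ in PSPACE. There are a constant $c>0$ and a polynomial-time algorithm that maps each word $\mathsf w$ to a noiseless instance, with a simple graph and unit weights, and to a number
$$0<\varepsilon\le\min\big\{\gamma_*^{\,1-\kappa},\ \beta_1^{-1/2+\kappa},\ n^{-c}\big\}, \tag{4}$$
such that the following hold.

1. The cost has exactly one stationary point.
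2. If $\mathsf w\notin\mathcal L$, then $\rho=\infty$.
3. If $\mathsf w\in\mathcal L$, then $\rho<\varepsilon$. Moreover, the iterates fail to converge for an open set of initial guesses of norm less than $\varepsilon$.
4. In both cases, for some initial guess of norm less than $\varepsilon$, the iterates numbered $1$ through $2^{|\mathsf w|}$ all have norm greater than $4$.

*Proof.* Take $K\ge|\mathsf w|+2$ to be an integer, and apply Lemma 5 with $\varepsilon=K^{-\lceil1/\kappa\rceil}$. Then $\gamma_*\ge\varepsilon/K$ and $\varepsilon^{-\kappa}\ge K$. Therefore
$$\gamma_*^{1-\kappa}\ge\varepsilon^{1-\kappa}/K\ge\varepsilon,\qquad \beta_1^{-1/2+\kappa}\ge\varepsilon^{1-2\kappa}/K\ge\varepsilon .$$
Since $n\le\mathrm{poly}(|\mathsf w|)$, inequality (4) follows.

If $\theta^k\to0$ and $\eta_k\to0$, then $t^k\to0$. The passive angles, which are averages, also tend to $0$. By Lemmas 4(a) and 5(a), every Gauss-Newton sequence therefore either converges to $0$ or produces a $\delta$-run.

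A nonzero fixed point would produce a constant $\delta$-run, which Lemma 2(c) excludes. This proves claim 1. The same lemma proves claim 2.

Lemmas 5(b) and 4(b) prove claim 4. If $\mathsf w\in\mathcal L$, they give an open set of initial guesses near the point of Lemma 5(b) whose iterates stay away from $0$. Since $0$ is the only fixed point, these iterates do not converge. This proves claim 3. □

*Corollary 1:* Fix $\kappa\in(0,1/2)$, and let $c$ be given by Theorem 3 for a PSPACE-complete language.

(a) Let $g$ be a polynomial-time computable estimate with $g\le\rho$ on all noiseless instances. Unless P = PSPACE, there are infinitely many instances with $\rho=\infty$ on which $g$ is at most the minimum in (4).

(b) Unless NP = PSPACE, there is no sound, polynomial-time verifiable system of polynomial-length certificates for $\rho=\infty$ that covers all noiseless instances with $\rho=\infty$.

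*Proof.* If (a) fails, then $\mathsf w\in\mathcal L$ is equivalent to $g\le\varepsilon$ for all but finitely many words. Certificates as in (b) would place the complement of $\mathcal L$, which is also PSPACE-complete, in NP. □

## IV. Relevance in Practical Applications

### A. Tighter estimates

The condition $\beta_1<1$ fails on the hard instances. Indeed, their first step can move a point of norm less than $1$ to norm greater than $4$, while the proof of Theorem 2 gives $\|\theta'\|\le\beta_1\|\theta\|^2/4$. They therefore lie outside Carlone's hypothesis, in the regime that a tighter analysis would have to cover.

**Practical use.** Better estimates remain possible for restricted families of graphs. Unless P = PSPACE, however, an efficient estimate that is valid for all noiseless instances cannot approximate the radius within any finite factor.

### B. Uniqueness of the minimum

Both outcomes in Theorem 3 have a single stationary point. A proof that an instance has no spurious minima therefore does not show that full Gauss-Newton steps converge. By claim 4, even global convergence is compatible with $2^{n^c}$ iterations from a very accurate guess, after decreasing $c$ if necessary.

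**Practical use.** A Wolfe line search makes the method converge on every instance of Theorem 3. The cost is coercive and the Jacobian is uniformly bounded and uniformly of full rank. The gradients thus tend to zero ([8], Theorem 10.1), and the stationary point is unique.

## V. Conclusion

For noiseless planar pose graphs with spherical covariances and unwrapped angles, full-step Gauss-Newton converges within the radius $\gamma_*$. Distinguishing a radius of at most $\gamma_*^{1-\kappa}$ from an infinite one is PSPACE-hard, even with a unique stationary point.

Two questions remain. In terms of $\beta_1$ alone, order $\beta_1^{-1}$ can always be certified, while our barrier is at $\beta_1^{-1/2+\kappa}$. We do not determine the best exponent for globally convergent instances. Our graphs also have large degrees, and we do not know whether the hardness persists for bounded degree.

## Appendix I

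This appendix proves Lemma 2.

**A circuit.** Take a polynomial-space machine deciding $\mathcal L$. Choose a polynomial $m>|\mathsf w|$ such that it halts on $\mathsf w$ within $2^m-1$ steps. A state consists of a configuration and an $m$-bit counter. A polynomial-size circuit updates the state as follows.

- The counter increases by one modulo $2^m$.
- If the counter was not maximal, the machine takes one step. Halted or malformed configurations are left unchanged.
- If the counter was maximal, the configuration is reset to the initial one. An alarm bit is raised unless the old configuration was accepting.

No state is fixed, and every orbit reaches the initial configuration with counter zero. The orbit of that state raises no alarm in its first $2^m-1$ steps. It never raises one if and only if $\mathsf w\in\mathcal L$.

**A directed cosine recursion.** Arrange the circuit in layers, feed its output back to its input, and update all gates simultaneously. Modulo $2$, copy, NOT and XOR are computed by $x$, $1-x$ and $x+x'$. AND takes two layers: first form $x$, $x'$ and $u=x\oplus x'$, and then form $(x+x'-u)/2$.

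Encode a bit $x$ as $s=1-2x$, and add a constant gate $o$ with value $1$. Every gate then has the form
$$s_i'=\cos\big(\tfrac\pi4(Ws)_i\big),$$
where $W$ is an integer matrix whose row $o$ is zero.

Initialize the layers with the values they take on the initial state, with the alarm off. The ring then runs interleaved copies of the orbit of that state. Conversely, consider any $\pm1$ orbit of the ring with $s_o=1$. Sampling its input layer once per revolution gives an orbit of the circuit.

**Symmetrization.** Replace each gate $i$ by eight *work nodes* $(i,1),\dots,(i,8)$. Define a matrix $\hat W$ whose row $(i,l)$ has the entry $W_{ij}$ in column $(j,1)$ and zeros elsewhere. Add eight identical *check nodes* for each of the following rows:

- the zero row;
- $4(\mathbf e_u+\mathbf e_{(o,1)})$, for each work node $u$;
- $2(\mathbf e_{(i,1)}-\mathbf e_{(i,l)})$, for each gate $i$ and $l=2,\dots,8$.

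The columns of check nodes are zero. Let $S$ consist of all check nodes and all copies of the constant and alarm gates. Set
$$\Gamma=K_2\mathbf I+C,\qquad C=\hat W+\hat W^\top+K_1\mathbf 1\mathbf 1^\top .$$
Here $K_1$ and $K_2$ are polynomially bounded multiples of $8$, chosen so that all entries of $C$ are at least $1$ and $K_2\ge4\|C\|_\infty^2$.

The Neumann series gives $K_2\Lambda=\mathbf I-C/K_2+Z$ with $\|Z\|_\infty\le2\|C\|_\infty^2/K_2^2\le1/(2K_2)$. This proves (a).

Call a $\pm1$ vector *consistent* if the copies of each gate agree, and the check nodes and the constant gate equal $1$. For such a vector, $\hat W^\top s\equiv0\pmod 8$, because equal rows occur in groups of eight. Hence $\Gamma s\equiv\hat Ws\pmod8$. The map $\Psi$ therefore updates the work nodes as the ring does and returns $1$ on the check nodes. Taking $s^\circ$ from the initialization above proves (b).

**Approximate runs.** Let $s^k$ be a $\delta$-run and let $j$ be a check node. Then $\cos(\frac\pi4(\Gamma s^k)_j)\ge1-2\delta$, so $(\Gamma s^k)_j$ is within $4\sqrt\delta$ of $8\mathbb Z$. Subtract the same relation for a check node with zero row. It follows that $(\hat Ws^k)_j$ is within $8\sqrt\delta+K_2\delta$ of $8\mathbb Z$.

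The second family of checks now shows that every entry of $s^k$ is within $\delta_1=2\sqrt\delta+K_2\delta$ of $\pm1$. Let $\sigma^k$ be the rounded vector. Choose $\delta$ so that $\delta+(1+\|\Gamma\|_\infty)\delta_1<1/4$. Then $\|\sigma^{k+1}-\Psi(\sigma^k)\|_\infty<1/4$.

The entries of $\Psi(\sigma^k)$ lie in $\{0,\pm1/\sqrt2,\pm1\}$, so $\sigma^{k+1}=\Psi(\sigma^k)$. Since $\sigma^{k+1}=1$ on $S$, the third family of checks shows that $\sigma^k$ is consistent. We obtain an infinite orbit of the circuit without alarms. Such an orbit is not constant, and it exists only if $\mathsf w\in\mathcal L$. This proves (c). □

## Appendix II

This appendix proves Lemma 4.

**Equations of one step.** For a link $e=\{i,j\}$ at a body $i$, define the force $F_e=c_e\big(q_i-q_j+\xi_e(\zeta_i-\zeta_j)\big)$. All hinges of $\mathcal N$ are real, so the normal equations at body $i$ are
$$\sum_eF_e=0,\qquad \sum_e\Big[c_e(\theta_i'-\theta_j')+\xi_e\operatorname{Im}(\bar z_iF_e)\Big]=0 . \tag{5}$$
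By the first equation, we may replace $\xi_e$ by $\xi_e-X$ in the second. We do so for logic bodies and probes.

Let $R=\|\theta\|_*+\|\theta'\|_*$. Then $|\zeta_j|\le2R$ for all bodies, and $|\zeta_\pm|\le2\tau^5R$. Put $u_j=q_j+X\zeta_j$ for logic bodies and probes. Let $U$ be the largest modulus among these $u_j$ and $q_a,q_r,q_b$.

The force equations at $b$ and $r$, at the logic bodies, at the probes and at $a$ give, respectively,
$$|q_b|+|q_r|=O\big(\tau^{52}(U+R)\big),$$
$$(\Lambda u)_j=\tfrac12\mu_j\big(q_b+(X-\xi_j)\zeta_b\big)+O(\tau^5U),$$
$$u_\pm=\tau^5\Big[\sum_{j\in J}y_j^\pm u_j+y_b^\pm(q_b+X\zeta_b)\Big]+O\big(\tau^{12}(U+R)\big),$$
$$|q_a|\le\max\{|u_+|,|u_-|,|q_r|\}+O(\tau R).$$
Since $\Lambda\mathbf 1=\mu$, the second line gives $u_j=X\zeta_b/2+O(\tau^4R+\tau^5U)$. Together, the four lines imply $U=O(\tau^{-4}R)$. Substituting back and using the definition of $y_b$, we obtain
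$$q_b,q_r=O(\tau^{48}R),\qquad q_a,u_\pm=O(\tau R),\qquad u_+-u_-=O(\tau^6R). \tag{6}$$

For a latch $x$, write
$$E_x=x'+\ell^2(x'-x+\sin x)=(1+\ell^2)\big(x'-T(x)\big).$$
Put $\vartheta=\frac\ell2\sqrt{1-\nu_a/2}$. We claim that the second equation in (5) gives
$$\varphi'=\frac{\pi}{8\sin(\alpha/2)}\,\Gamma\,\big(\operatorname{Im}(\bar z_j\zeta_b)\big)_{j\in J}+O(\tau^5R), \tag{7}$$
$$\theta_\pm'=\tau^5\sum_{j\in J\cup\{b\}}y_j^\pm\theta_j'+O(\tau^8R), \tag{8}$$
$$E_a=\tau^3(r'-a'/2)-\vartheta X\operatorname{Im}\big(\bar z_a(\zeta_+-\zeta_-)\big)+O(\tau^5R), \tag{9}$$
$$E_r=\tau^{76}(a'-r'/2)+\tau^{52}(b'-r'), \tag{10}$$
$$E_b=\tau^{52}(r'-b'/2)+O(\tau^{53}R). \tag{11}$$

For (7), the orientation terms at a logic body $j$ sum to $(\Lambda\varphi')_j+O(\tau^5R)$. Only its links to the anchor and to $b$ have $\xi_e\ne X$. Their forces differ by
$$\tfrac12\mu_j\big(2\xi_j\zeta_j+q_b+(X-\xi_j)\zeta_b\big)=\tfrac12\mu_jX\zeta_b+O(\tau^4R).$$
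Multiplying by $\xi_j$ and inserting its value gives (7).

For (8), the only link of a probe whose hinge is not $X$ is the link to $a$. By (6) its force is $O(\tau^{12}R)$, and its lever is $O(\tau^{-4})$.

For (9), the forces on $a$ from the two probes differ by
$$\tfrac12\tau^{12}(1-\nu_a/2)\Big[2\ell_a\zeta_a+X(\zeta_+-\zeta_-)-\ell_a(\zeta_++\zeta_-)-(u_+-u_-)\Big].$$
Use (6) and the identity $\operatorname{Im}(\bar z_x\zeta_x)=x'-x+\sin x$, and divide the equation by $\tau^{12}$.

For (10) and (11), the two anchor links of $x\in\{r,b\}$ contribute exactly $\tau^{-61}(E_x-\nu_xx'/2)$. Links with hinge $0$ contribute only their orientation terms. The remaining links of $b$ contribute $O(X^2R)$. This proves the claim.

**All pseudo-orbits become bounded.** Let $L=\max\{|a|,|r|,|b|\}$. Equations (9)–(11) give $L'\le T(L)+O(\tau R)$. Equations (7) and (8) then give $\|\theta'\|_*=O(L+\tau R)$. Absorbing the term in $\|\theta'\|_*$ on the right, we get
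$$L'\le T(L)+O(\tau\|\theta\|_*),\qquad \|\theta'\|_*=O(L+\tau\|\theta\|_*). \tag{12}$$

Along a pseudo-orbit, define $V_k=L_k+\sqrt\tau\,\|\theta^k\|_*+4\eta_k$. By (3) and (12),
$$V_{k+1}\le T(L_k)+3\eta_k+O(\sqrt\tau)V_k .$$
We have $T(L)\le0.83(L+1)$ for all $L\ge0$, and $T(L)\le0.83L$ for $L\le\pi$. Consequently
$$V_{k+1}\le0.9V_k+1,\qquad\text{and}\qquad V_{k+1}\le0.9V_k\ \text{ if }L_k\le\pi. \tag{13}$$

Thus eventually $V_k\le11$. By (12) and (3), eventually $\|\theta^k\|_*=O(1)$ and $\eta_k=O(\tau^{80})$. From then on, (7)–(11) hold for $(\theta,\theta')=(\theta^k,\theta^{k+1})$, with $R=O(1)$ and an additional error $O(\tau^{80})$.

In this bounded regime $\zeta_\pm=\mathrm i\theta_\pm'+O(\tau^{10})$. Also, $\sum_{j\in J\cup\{b\}}y_j\theta_j'=y^\top\varphi'$. Equations (8) and (9) therefore give
$$E_a=\tau^3(r'-a'/2)-\vartheta\tau\,(y^\top\varphi')\cos a+O(\tau^4). \tag{14}$$

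Suppose in addition that $b,b'=\alpha+O(\tau^{25})$. Then $\zeta_b=2\mathrm i\sin(\alpha/2)e^{\mathrm i\alpha/2}+O(\tau^{25})$, and (7) becomes
$$\varphi'=\tfrac\pi4\Gamma\cos\varphi+O(\tau^5). \tag{15}$$
Suppose further that $\varphi_{N+1}=\bar\varphi+O(\tau^4)$, and let $D=\sum_{j\in S}(1-\cos\varphi_j)\ge0$. The definition of $y$ gives $y^\top\varphi'=-\frac\pi4D+O(\tau^4)$. Hence
$$E_a=\tau^3(r'-a'/2)+\tfrac\pi4\vartheta\tau D\cos a+O(\tau^4). \tag{16}$$

**Proof of (a).** Eventually $E_a=O(\tau)$ and $E_r,E_b=O(\tau^{52})$. By Lemma 3(b), there are $\sigma_a,\sigma_r,\sigma_b\in\{-1,0,1\}$ such that eventually
$$a=\sigma_a\alpha+O(\tau^{1/2}),\qquad r=\sigma_r\alpha+O(\tau^{26}),\qquad b=\sigma_b\alpha+O(\tau^{26}).$$
By Lemma 3(a), a latch $x$ with $\sigma_x\ne0$ satisfies $\limsup\sigma_xE_x\ge0$. We apply this to each latch.

- If $\sigma_b\ne0$, then (11) gives $\sigma_bE_b=\tau^{52}\big(\alpha(\sigma_b\sigma_r-\frac12)+O(\tau)\big)$. Hence $\sigma_r=\sigma_b$.
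- If $\sigma_r\ne0$, then (10) gives $\sigma_rE_r=\tau^{52}\big(\alpha(\sigma_r\sigma_b-1)+O(\tau)\big)$. Hence $\sigma_b=\sigma_r$, and so $b'-r'=O(\tau^{26})$. Now (10) gives $\sigma_rE_r=\tau^{76}\big(\alpha(\sigma_r\sigma_a-\frac12)+O(\tau^{1/2})\big)$, so $\sigma_a=\sigma_r$.
- If $\sigma_a\ne0$ and $\sigma_r=\sigma_b=0$, then (7) gives $\varphi'=O(\tau^5)$. By (14), $\sigma_aE_a=\tau^3\big(-\alpha/2+O(\tau^{1/2})\big)$, which is impossible.

The three signs are therefore equal. If they are $0$, then (13) gives $V_k\to0$, which is the first alternative.

Otherwise we may assume that they are $1$. Indeed, $\Phi$ is odd because the hinges are real, and negation does not change $\cos\varphi$. Then (15) holds eventually. Its last coordinate is a perturbed contraction with factor $\pi/4$, so eventually $\varphi_{N+1}=\bar\varphi+O(\tau^5)$. Thus (16) holds as well.

Since $\cos\alpha<-1/5$, we have $\cos a<-1/5$. Equation (16) gives $E_a\le O(\tau^3)$. Lemma 3(a) then gives $E_a\ge-O(\tau^{3/2})$ eventually. Returning to (16), we find that eventually $D=O(\tau^{1/2})$. Together with (15), this shows that a tail of $(\cos\varphi_j^k)_{j\le N}$ is a $\delta$-run.

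**Proof of (b).** For $s\in\{\pm1\}^N$, let $\mathcal C(s)$ be the set of points satisfying
$$a\in[\alpha,\alpha+\tau],\qquad r,b\in[\alpha,\alpha+\tau^{25}],$$
$$|\cos\varphi_j-s_j|\le\tau^6\ \ (j\le N),\qquad |\varphi_{N+1}-\bar\varphi|\le\tau^4 .$$
Define $\theta^\circ$ by placing the latches at the midpoints of their intervals and the probes at $0$. Set $\varphi_{N+1}=\bar\varphi$, and choose $\varphi_j\in\{0,\pi\}$ with $\cos\varphi_j=s_j^\circ$. Every point within $\tau^{26}$ of $\theta^\circ$ lies in $\mathcal C(s^\circ)$.

As long as $L_k\le5$, (12) and (3) preserve the bounds $\|\theta^k\|_*=O(1)$ and $\eta_k\le\tau^{79}$. Hence (7)–(11) hold with $R=O(1)$ and an additional error $O(\tau^{79})$.

Suppose that $\theta^k\in\mathcal C(s)$, that $s=1$ on $S$, and that $\Psi(s)\in\{\pm1\}^N$. By (9)–(11), we have $a'=\alpha+O(\tau)$ and $r',b'=\alpha+O(\tau^{25})$. Thus (15) and (16) apply.

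The vector $\Gamma s/4$ is integral, so (15) gives $\cos\varphi_j'=\Psi(s)_j+O(\tau^{10})$ for $j\le N$. It also gives $|\varphi_{N+1}'-\bar\varphi|\le\frac\pi4\tau^4+O(\tau^5)\le\tau^4$.

Finally, $D=O(\tau^6)$. Equations (16), (10) and (11) yield
$$E_x=\nu_x\big(\alpha/2+O(\tau)\big)>0\qquad(x=a,r,b).$$
By Lemma 3(c), each latch remains in its interval. Hence $\theta^{k+1}\in\mathcal C(\Psi(s))$. Induction and Lemma 2(b) complete the proof. □

## Appendix III

This appendix proves Lemma 5. The parameter $\tau$ is now fixed. We write $O_\tau(\cdot)$ when the hidden factor is a polynomial in $|\mathsf w|$ and $1/\tau$ that does not depend on the parameters $\omega,\varepsilon,H$ below. Let $1/\omega$ be an integer, polynomial in $|\mathsf w|$, independent of $\varepsilon$ and sufficiently large.

**Construction.** Round the weights of $\mathcal N$ to nonnegative multiples of $\omega$, and let $\tilde Q$ be the resulting model (2). By Lemma 1(b), the step map changes by $O_\tau(\omega)\|\theta\|$.

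For real numbers $\chi_j$, indexed by the non-anchor bodies of $\mathcal N$, consider at $\theta=0$ the function
$$\tilde Q-2\sum_j\big(\operatorname{Im}q_j+\chi_j\theta_j'\big). \tag{17}$$
Eliminating $q$ leaves $\theta'^\top G\theta'-2(\chi+g)^\top\theta'$ plus a constant. Here $G$ is positive definite, and $G$ and $g$ do not depend on $\chi$. Choose $\chi=G\theta^\circ-g$. Then $\chi=O_\tau(1)$, and (17) is minimized at $\theta'=\theta^\circ$.

Put $t_0=\varepsilon/2$ and $Y=\mathrm i/(\omega h(t_0))$. Then $2\le\omega t_0^2|Y|\le4$. Add a body $t$. Link it to the anchor with an integer weight $H$ and hinge $Y$. Link it to every other body $j$ with weight $\omega$ and hinge $\chi_j$.

**The step of the new body.** Let $u=q_t+Y\zeta_t$. The link to the anchor contributes $H(t'^2+|u|^2)$. When $\theta'$, $t'$, $u$ and the old $q_j$ are all zero, the whole model has value $O_\tau(|Y|^2)(\|\theta\|+|t|)^2$, independently of $H$. We can therefore choose a polynomially bounded $H\ge|Y|^2$ such that the minimizer satisfies
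$$|t'|+|u|\le\frac{\omega}{|Y|}\big(\|\theta\|+|t|\big). \tag{18}$$

**The step of the old bodies.** Fix $t'$ and $u$ at their optimal values, and put $o_j=u+(\chi_j-Y)\zeta_t$. The remaining variables minimize
$$\tilde Q+\omega\sum_j\Big[\theta_j'^2+|q_j+\chi_j\zeta_j|^2\Big]-2\sum_j\Big[\omega t'\theta_j'+\operatorname{Re}\big(\omega\bar o_j(q_j+\chi_j\zeta_j)\big)\Big].$$
The first sum adds links of weight $\omega$ to the anchor. The second changes only the right-hand side of the normal equations. By (18),
$$\omega o_j=\mathrm i\,\frac{h(t)}{h(t_0)}+O_\tau(\omega)\big(\|\theta\|+|t|\big),\qquad \Big|\frac{h(t)}{h(t_0)}\Big|\le\frac{8|t|}{t_0^2}.$$
For $\omega$ small enough, Lemma 1(b) now gives
$$\|\theta'-\Phi(\theta)\|_*\le\tau^{80}\|\theta\|_*+K_t|t|,\qquad 1\le K_t=O_\tau(t_0^{-2}). \tag{19}$$
At $(\theta,t)=(0,t_0)$, the normal equations differ from those of (17) by $O_\tau(\omega)$. Hence
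$$\theta'=\theta^\circ+O_\tau(\omega). \tag{20}$$

Round all hinges to rationals with a common polynomially bounded denominator. By Lemma 1(b), this can be done so finely that the step changes by at most $(\omega/|Y|)(\|\theta\|+|t|)$. The bound on $|t'|$ in (18) then at most doubles, and (19) and (20) persist. All constants in the construction can be computed to this precision in polynomial time.

Apply Lemma 1(a), placing the anchor and $t$ at the rounded point $Y$ and all other bodies at the origin.

**Proof of (a) and (b).** Let $\eta_k=\tau^{80}\|\theta^k\|_*+K_t|t^k|$. By (18) and the bounds on $|Y|$,
$$K_t|t'|\le O_\tau(\omega^2)\big(\|\theta\|+|t|\big)\le\tfrac12\tau^{80}\big(\|\theta\|_*+|t|\big).$$
Together with (19), this proves (3) and hence (a).

At $(0,t_0)$, the same inequality and (20) give $\eta_1<\tau^{79}$ and $\|\theta^1-\theta^\circ\|_*<\tau^{26}$. Continuity proves (b).

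**Proof of (c).** In this paragraph, "poly" denotes a polynomial in $|\mathsf w|$ that does not depend on $\varepsilon$. The edges that realize the link of weight $H$ have length zero. There are poly other edges, each of length at most $\mathrm{poly}\cdot\varepsilon^{-2}$. Thus $d\le\mathrm{poly}\cdot\varepsilon^{-2}$.

Let $v$ be a complex vector on the nodes, with $v_0=0$ and $\|A^\top v\|=1$. Eliminating the passive nodes gives $\sum_ec_e|v_i-v_j|^2\le\omega$. Hence $|v_j|\le\mathrm{poly}$ on all bodies, and $H|v_t|^2\le1$.

The passive nodes of the link of weight $H$ are adjacent to the anchor, so they contribute at most $1$ to $\|v\|^2$. There are poly other passive nodes, each adjacent to a body. Therefore $\|(A^\top)^\dagger\|\le\mathrm{poly}$, and $\beta_1\le\mathrm{poly}\cdot\varepsilon^{-2}$.

Finally, the elimination used in Lemma 1(a) gives
$$\|Bv\|^2=\omega^{-1}\min_q\sum_ec_e\,|q_i-q_j+\xi_e(v_i-v_j)|^2 .$$
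Take $q_t=-Yv_t$ and all other $q_j=0$. The link of weight $H$ then contributes nothing, and the remaining sum is at most $\mathrm{poly}\cdot(1+|Y|^2|v_t|^2)$. Since $H\ge|Y|^2$ up to the rounding of $Y$, we obtain $\beta_0\le\mathrm{poly}$. □
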